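# Block-k Stationary Points of Sparse Index Tracking: Sharp Optimality Gaps and Exact Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent for sparse index tracking stops at portfolios that cannot be improved by changing $k$ weights. We ask how far from optimal such a portfolio of $s$ assets can be, and how the answer depends on $k$. The gap is at most $(1+o(1))\alpha\beta/s$. Here $\alpha$ is the residual radius of the data after $o(k)$ factors are removed, and $\beta$ is the radius of a clustering of the residuals into $o(s)$ groups. The constant 1 is best possible.

For $3\le k\le s/2$, the worst gap has order $s^{-1}(ks)^{-\nu}$ if the covering radii of the data decay like $j^{-\nu}$. It has order $s^{-1}k^{-2\nu}\log^{-\nu}(es/k)$ if only the Kolmogorov widths decay at that rate. For $k=2$ it has order $s^{-1}$ in both cases. We also determine the sharp penalty threshold above which all these portfolios are $s$-sparse. It does not depend on the tracked index and decreases like $1/s$.

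## 1 Introduction

This paper studies the penalized sparse index tracking problem of Yuan, Yuan and Sun [1]:
$$
\min_{x\in\Delta}\ F(x)\triangleq f(x)+\lambda\tau(x),\qquad f(x)\triangleq\tfrac12\|Ax-y\|^2,\qquad \tau(x)\triangleq1-\|x\|_{[s]}.\tag{1}
$$
The setting is as follows. **(i)** $\Delta$ is the probability simplex in $\mathbb R^n$. **(ii)** $\|x\|_{[s]}$ is the sum of the $s$ largest entries, with $2\le s<n$, and $\lambda>0$. **(iii)** The columns $a_1,\dots,a_n\in\mathbb R^m$ of $A$ have diameter $D>0$, and $y$ is arbitrary. No conditioning or incoherence is assumed.

**Definition 1.1 ($k$-CWS point [1]).** A point $x\in\Delta$ is *block-$k$ coordinate-wise stationary* if $F(x)\le F(x')$ for every $x'\in\Delta$ with $\|x'-x\|_0\le k$.

This is Definition 5.2 of [1] with proximal parameter $\theta=0$. The case $\theta>0$ is discussed after Theorem 5.2. We measure quality by
$$
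\operatorname{gap}(x)\triangleq f(x)-\min_{z\in\Delta}f(z).
$$
The comparison portfolio may be dense, so our upper bounds also hold against the best $s$-sparse portfolio. Our lower bounds all use an $s$-sparse comparison portfolio.

• **Stationarity Literature.** Coordinate-wise optimality is known to be stronger than first-order conditions in sparse optimization [1–4]. These results order the classes of stationary points by inclusion.

• **Existing Challenges.** Inclusions do not say how much a larger block improves the objective. The growth bound in [1, Theorem 5.5] does not involve $k$, although the cost of a block update grows quickly with $k$. We therefore ask: *what does block size buy?* We know of no earlier sharp answer.

• **Contributions.** **(i)** We bound the gap of every $s$-sparse $k$-CWS point by a product of two radii, with the sharp leading constant. **(ii)** We prove matching upper and lower bounds for two standard classes of data, summarized below. **(iii)** We bound the number of greedy block updates needed to reach the product bound. **(iv)** We find the sharp exact penalty threshold $D^2/(2s)$.

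| Data (Section 2) | Worst gap, $k=2$ | Worst gap, $3\le k\le s/2$ |
|---|---|---|
| covering radii $\varepsilon_j\le j^{-\nu}$ | $\Theta(s^{-1})$ | $\Theta\big(s^{-1}(ks)^{-\nu}\big)$ |
| widths $w_{j-1}\le j^{-\nu}$ | $\Theta(s^{-1})$ | $\Theta\big(s^{-1}k^{-2\nu}\log^{-\nu}(es/k)\big)$ |

• **Organization.** Section 2 describes the data models and Section 3 discusses earlier work. Section 4 constructs the block move behind the upper bounds. Sections 5, 6 and 7 treat optimality, convergence and exactness. Proofs are in the Appendix.

• **Notations.** $\|\cdot\|$ is the Euclidean norm, and $\|x\|_0$ counts nonzero entries. $\mathbf e_i$ is a unit vector, $\mathbf 1$ is the all-ones vector, and $x_J$ is $x$ with its entries outside $J$ set to zero. Logarithms are natural. We repeatedly use
$$
\tau(x)=\min_{|T|=s}\sum_{i\notin T}x_i\quad(x\in\Delta),\tag{2}
$$
and, for a random vector $X$,
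$$
\mathbb E f(X)=f(\mathbb EX)+\tfrac12\mathbb E\|A(X-\mathbb EX)\|^2.\tag{3}
$$
A minimizing set $T$ in (2) is called a *top set*.

## 2 Motivating Data Models

### 2.1 Sectors

Assets in one sector have similar returns. The *covering radius* $\varepsilon_q$ is the least radius for which $q$ balls cover the columns of $A$.

### 2.2 Factors

Returns are often explained by a few common factors. The *width* $w_p$ is the least $w$ such that all columns lie within distance $w$ of an affine subspace of dimension at most $p$. Taking the affine hull of the centers of a cover shows that $w_{j-1}\le\varepsilon_j$.

### 2.3 Factors and Sectors Together

**Definition 2.1.** A *$(p,q,\alpha,\beta)$-model*, with $0\le\beta\le\alpha$, is a linear subspace $V$ of dimension at most $p$ with the following property. The residuals $b_i\triangleq P_{V^\perp}a_i$ lie in one ball of radius $\alpha$, and also in a union of $q$ balls of radius $\beta$.

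Every matrix has such a model with $\alpha=w_p$ and $\beta=\min(w_p,\varepsilon_q)$.

## 3 Related Work

### 3.1 Sparse Convex Approximation

Maurey's sampling argument [5] shows that *some* $s$-sparse point has gap $O(D^2/s)$. Makovoz's stratified sampling [6] replaces $D$ by a covering radius with index of order $s$. Entropy rates are also known for greedy methods that refit all weights without sign constraints [7, 8]. Spectral bounds are known for specially constructed positive quadrature rules [9, 10]. These results concern particular points, whereas ours concern every stationary point.

### 3.2 Exchange Methods

The closest earlier guarantees are those of Bădoiu and Clarkson [11] and Clarkson [12]. They exchange one atom at a time and obtain accuracy of order $D^2/s$. Our gap bound for $k=2$ is a variant of their argument, and we do not claim it as new. Axiotis and Sviridenko [13] analyze local search under a restricted condition number. Chen et al. [14] study stationary kernel quadrature rules, assuming that their discrepancy tends to zero.

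### 3.3 Exact Penalties

Theorem 9.1 of [1] asserts that a CWS point is $s$-sparse when $\lambda>2\|\nabla f(x)\|_\infty$. The thresholds in [15–17] likewise depend on a gradient bound or on $\|y\|$.

### 3.4 Borrowed Techniques

Lemma 4.1 is a version of the cube method of Deville and Tillé [18], with variance control in the spirit of Bansal [19]. The proof of Theorem 5.5 combines a pigeonhole step as in partial coloring [20] with the covering argument behind Carl's inequality [21].

## 4 The Proposed Block Exchange

An $s$-sparse portfolio may have no room for a new asset. We improve it in two stages. The *release* stage removes assets by shifting weight among similar holdings, at a cost governed by $\beta$. The *insertion* stage fills the free positions with a sample of an optimal portfolio, at a cost governed by $\alpha$. Both stages fit in one block.

Fix a $(p,q,\alpha,\beta)$-model and integers $\ell\ge2$ and $R\ge p+1$. Put
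$$
N\triangleq2\ell R,\qquad r\triangleq\ell N,\qquad \Gamma_\ell\triangleq\frac{(\ell+1)^3(\ell+2)}{(\ell-1)\ell^3}.
$$
Note that $\Gamma_2=13.5$ and $\Gamma_\ell=1+O(1/\ell)$.

**Lemma 4.1 (Balanced Sampling, Proof in Appendix A.1).** Let $u\ge0$ have support $I$, and let $\pi_i\in(0,1]$ for $i\in I$. Suppose that at most $R$ balls of radius $\rho$ cover $\{b_i:i\in I\}$. Then there is a random vector $\hat u$ supported in $I$ such that:

**(i)** $\mathbb E\hat u=u$, $\ \mathbf 1^\top\hat u=\mathbf 1^\top u$, and $0\le\hat u_i\le u_i/\pi_i$;

**(ii)** $\|\hat u\|_0\le\sum_{i\in I}\pi_i+N$ in every outcome;

**(iii)** $\mathbb E\|A(\hat u-u)\|^2\le\frac{\ell}{\ell-1}\,\rho^2\sum_{i\in I}u_i^2\,\frac{1-\pi_i}{\pi_i}$.

**Lemma 4.2 (Release, Proof in Appendix A.2).** Let $s\ge9\ell^4(q+R)$. For every $s$-sparse $x\in\Delta$ there is $x'\in\Delta$ with
$$
\|x'\|_0\le s-r-N,\qquad\|x'-x\|_0\le(\ell+1)(\ell+2)N,\qquad f(x')\le f(x)+\frac{\Gamma_\ell\, r\beta^2}{2s^2}.
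$$

**Lemma 4.3 (Insertion, Proof in Appendix A.3).** Let $r\le s$ and $\omega\in(0,1]$. For every $s$-sparse $x'\in\Delta$ there is $x^+\in\Delta$ with
$$
\|x^+\|_0\le\|x'\|_0+r+N,\qquad\|x^+-x'\|_0\le(\ell^2+2\ell+2)N,
$$
$$
\operatorname{gap}(x^+)\le\Big(1-\frac{\omega r}{s}\Big)\operatorname{gap}(x')+\frac{\Gamma_\ell\, r\omega^2\alpha^2}{2s^2}.
$$

**Remarks.** Lemma 4.3 does not use $q$ or $\beta$. The parameter $\omega$ lets the new assets enter with weights much smaller than $1/s$. This freedom produces the product $\alpha\beta$.

## 5 Optimality Analysis

We begin with the two smallest block sizes. Define
$$
\Lambda_2\triangleq\frac{D^2}{2s},\qquad\Lambda_3\triangleq\min_{1\le q<s}\frac{4D\varepsilon_q}{s-q}.
$$

**Theorem 5.1 (Small Blocks, Proof in Appendix B.1).** For $k\in\{2,3\}$, every $k$-CWS point satisfies $\operatorname{gap}(x)\le\min(\lambda,\Lambda_k)$.

These bounds also hold for larger blocks, since a $(k+1)$-CWS point is a $k$-CWS point. The next theorem is our main result.

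**Theorem 5.2 (Product Bound, Proof in Appendix B.2).** Suppose that $A$ has a $(p,q,\alpha,\beta)$-model, and that integers $\ell\ge2$ and $R\ge p+1$ satisfy
$$
k\ge11\ell^3R,\qquad s\ge9\ell^4(q+R).\tag{4}
$$
Then every $s$-sparse $k$-CWS point satisfies
$$
\operatorname{gap}(x)\le\Gamma_\ell\,\frac{\alpha\beta}{s}.
$$

**Remarks.** **(i)** The bound is independent of $m$, $n$, $y$ and the sizes of the factor components.

**(ii)** A CWS point $x$ with proximal parameter $\theta>0$ satisfies Definition 1.1 for the stacked data $(A;\sqrt\theta I)$ and $(y;\sqrt\theta x)$. Stacking adds $\theta$ to both $\alpha^2$ and $\beta^2$, and it raises $\min_\Delta f$ by at most $\theta$. Hence $\operatorname{gap}(x)\le\Gamma_\ell\sqrt{(\alpha^2+\theta)(\beta^2+\theta)}/s+\theta$. The lower bounds below hold for every $\theta\ge0$.

**Theorem 5.3 (Sharp Constant, Proof in Appendix B.3).** Let $\ell\ge3$ and $\alpha\ge\beta>0$. There is an instance satisfying the hypotheses of Theorem 5.2 with an $s$-sparse point $x$ that is $k$-CWS for all $\lambda\ge\alpha\beta/s$ and has
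$$
\operatorname{gap}(x)\ge\Big(1-\frac2\ell\Big)\frac{\alpha\beta}{s}.
$$

We next determine the worst case over classes of data. Fix $s$ and $\lambda$. For a class $\mathcal A$ of matrices of arbitrary dimensions, let $\mathcal G_k(\mathcal A)$ be the supremum of the gap over $A\in\mathcal A$, all $y$, and all $s$-sparse $k$-CWS points. In the ranges of $\lambda$ below, *every* CWS point is $s$-sparse, by Theorem 7.1.

**Theorem 5.4 (Covering Radii, Proof in Appendix B.4).** Let $\phi_1\ge\phi_2\ge\dots>0$, let $\mathcal C\triangleq\{A:\varepsilon_j\le\phi_j\text{ for all }j\}$, and let $\lambda\ge2\phi_1^2/s$.

**(i)** For pairs, $\ \dfrac{\phi_2^2}{16s}\le\mathcal G_2(\mathcal C)\le\dfrac{2\phi_1^2}{s}$.

**(ii)** For $3\le k\le s/2$,
$$
\frac{\phi_{2k}\,\phi_{2s}}{16\,s}\le\mathcal G_k(\mathcal C)\le\frac{16\,\phi_{\lceil k/576\rceil}\,\phi_{\lceil s/576\rceil}}{s}.
$$

**Remarks.** Take $\phi_j=j^{-\nu}$. Pairs guarantee only Maurey's rate $s^{-1}$. Triples guarantee $s^{-1-\nu}$, which is halfway in the exponent to Makovoz's rate $s^{-1-2\nu}$. Guaranteeing the latter rate requires blocks of size proportional to $s$.

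**Theorem 5.5 (Widths, Proof in Appendix B.5).** Let $\nu>0$, let $\mathcal W\triangleq\{A:w_{j-1}\le j^{-\nu}\text{ for all }j\ge1\}$, and let $\lambda\ge2/s$. Then $\mathcal G_2(\mathcal W)=\Theta(1/s)$, and for $3\le k\le s/2$,
$$
\mathcal G_k(\mathcal W)=\Theta\Big(\frac{1}{s\,k^{2\nu}\log^{\nu}(es/k)}\Big).
$$
The implied constants depend only on $\nu$.

**Remarks.** **(i)** The logarithm comes from the choice of block. There are enough subsets of the holdings to approximately cancel $k\log(es/k)$ directions, up to a constant factor, during the release stage. **(ii)** In the lower bounds of Theorems 5.4 and 5.5, a portfolio of at most $s$ assets tracks the index exactly.

## 6 Convergence Analysis

Consider greedy block descent with the sparsity constraint enforced, which corresponds to $\lambda=\infty$. Starting from an $s$-sparse $x^0\in\Delta$, let
$$
x^{t+1}\in\arg\min\{f(x):x\in\Delta,\ \|x\|_0\le s,\ \|x-x^t\|_0\le k\}.
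$$

**Theorem 6.1 (Iteration Complexity, Proof in Appendix C).** Assume the hypotheses of Theorem 5.2 with $\beta>0$, and put $E_0\triangleq s\operatorname{gap}(x^0)/(\Gamma_\ell\alpha^2)$. Then $\operatorname{gap}(x^t)\le2\Gamma_\ell\alpha\beta/s$ whenever
$$
t\ge2+\frac{2s}{\ell^2R}\Big(\log\max(1,E_0)+\frac{\alpha}{2\beta}\Big).
$$

**Remarks.** No error bound condition is needed, and the count is independent of $n$. Each iteration searches over all blocks, so this is a bound on updates rather than on running time.

## 7 Geometric Analysis: An Exactness Property

**Theorem 7.1 (Proof in Appendix D).**

**(i)** If $k\in\{2,3\}$ and $\lambda\ge\Lambda_k$, then every $k$-CWS point is $s$-sparse.

**(ii)** The threshold $D^2/(2s)$ is the best possible in terms of $D$ and $s$, for every block size. For $A=I_{s+1}$, $y=0$ and $\lambda<D^2/(2s)$, no global minimizer of (1) is $s$-sparse.

**(iii)** Local minimizers have no threshold independent of $y$. For $A=I_{s+1}$ and every $\lambda>0$, some $y$ gives a strict local minimizer with $s+1$ nonzero entries.

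**Remarks.** For $\theta>0$, the stacking argument gives the threshold $(D^2+2\theta)/(2s)$. It can be computed from $A$ before the algorithm is run.

## 8 Conclusion

The worst gap of a block-$k$ stationary portfolio is governed by two scales. The block size determines how accurately new assets can be inserted, and the portfolio size determines how cheaply old ones can be removed. The resulting bound has a sharp leading constant, and we obtained the exact order of the gap for covering and width classes. The numerical constants in (4) are not optimized, so Theorem 5.1 is the relevant statement for small blocks.

## References

1. Z. Yuan, G. Yuan, L. Sun. Block coordinate descent methods for structured nonconvex optimization with nonseparable constraints: optimality conditions and global convergence. arXiv:2412.05918, 2024.
2. A. Beck, Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.
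3. A. Beck, N. Hallak. On the minimization over sparse symmetric sets. *Math. Oper. Res.* 41, 2016.
4. G. Yuan, L. Shen, W.-S. Zheng. A block decomposition algorithm for sparse optimization. *KDD*, 2020.
5. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
6. Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory* 85, 1996.
7. J. Siegel, J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory* 68, 2022.
8. T. Karvonen, G. Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.
9. S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
10. S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
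11. M. Bădoiu, K. Clarkson. Optimal core-sets for balls. *Comput. Geom.* 40, 2008.
12. K. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Trans. Algorithms* 6, 2010.
13. K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR* 22, 2021.
14. Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, C. Oates. Stationary MMD points. arXiv:2505.20754, 2025.
15. J. Gotoh, A. Takeda, K. Tono. DC formulations and algorithms for sparse optimization problems. *Math. Program.* 169, 2018.
16. D. Bertsimas, M. Copenhaver, R. Mazumder. The trimmed Lasso: sparsity and robustness. arXiv:1708.04527, 2017.
17. T. Amir, R. Basri, B. Nadler. The trimmed Lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty. *SIAM J. Math. Data Sci.* 3, 2021.
18. J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.
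19. N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
20. J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 1981.
21. B. Carl. Entropy numbers, s-numbers, and eigenvalue problems. *J. Funct. Anal.* 41, 1981.
22. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.

# Appendix

## A Proofs of Results in Section 4

### A.1 Proof of Lemma 4.1

Put $c_i=u_i/\pi_i$. Assign each $i\in I$ to one covering ball that contains $b_i$, and call its center $o_i$. We build a martingale $v$ in the box $\prod_{i\in I}[0,c_i]$, starting at $u$.

Let $W=\{i:0<v_i<c_i\}$. If $|W|\le N$, stop and set $\hat u=v$. Otherwise, let $\mathcal L$ be the space of vectors $d$ supported in $W$ such that:

- $P_VAd=0$;
- the entries assigned to each ball sum to zero;
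- $\sum_i d_i/c_i=0$.

These are at most $p+R+1\le2R$ equations, so $\dim\mathcal L\ge|W|-2R$.

For $d\in\mathcal L$ we have $Ad=\sum_id_i(b_i-o_i)$. The sum of $\|Ad\|^2$ over an orthonormal basis of $\mathcal L$ is therefore at most $\sum_{i\in W}\|b_i-o_i\|^2\le|W|\rho^2$. Since $|W|>2\ell R$, some basis vector satisfies
$$
\|Ad\|^2\le\frac{|W|}{|W|-2R}\rho^2\|d\|^2\le\frac{\ell}{\ell-1}\rho^2\|d\|^2.\tag{5}
$$
The line $v+\mathbb Rd$ meets the box in a segment with $v$ in its relative interior. Move to one of the two endpoints, with probabilities that make the expected displacement zero. Each move shrinks $W$, so the process stops, and (i) holds.

The quantity $\sum_iv_i/c_i$ always equals $\sum_i\pi_i$. Hence at most $\sum_i\pi_i$ entries of $\hat u$ equal their upper bounds. At most $N$ other entries are nonzero, which proves (ii).

Finally,
$$
\mathbb E\|A(\hat u-u)\|^2\overset{①}{\le}\frac{\ell\rho^2}{\ell-1}\,\mathbb E\|\hat u-u\|^2\overset{②}{\le}\frac{\ell\rho^2}{\ell-1}\sum_{i\in I}u_i(c_i-u_i),
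$$
where step ① uses (5) and the orthogonality of martingale increments, and step ② uses $\hat u_i^2\le c_i\hat u_i$. This is (iii). ∎

### A.2 Proof of Lemma 4.2

Choose a set $T$ of size $s$ containing the support of $x$. Call $i\in T$ *light* if $x_i\le(\ell+1)/(\ell s)$. There are at least $s/(\ell+1)$ light indices.

Put $H=2\ell(\ell+1)(\ell+2)$. Since $(\ell+1)H\le9\ell^4$, at least $H(q+R)$ indices are light. Assign them to the $q$ balls of radius $\beta$, and split the indices of each ball into groups of size $H$. Fewer than $Hq$ indices are left over, so there are at least $R$ groups. Let $J$ be the union of $R$ of them. Then $|J|=(\ell+1)(\ell+2)N$.

Apply Lemma 4.1 with $u=x_J$, $\rho=\beta$ and $\pi_i=\ell/(\ell+1)$, and set $X=x-x_J+\hat u\in\Delta$. Only entries in $J$ change. Moreover,
$$
\|\hat u\|_0\le\ell(\ell+2)N+N=|J|-r-N,
$$
so $\|X\|_0\le s-r-N$. We also have $\mathbb EX=x$ and
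$$
\mathbb E\|A(X-x)\|^2\le\frac{\ell\beta^2}{\ell-1}\cdot|J|\cdot\frac{(\ell+1)^2}{\ell^2s^2}\cdot\frac1\ell=\frac{\Gamma_\ell\, r\beta^2}{s^2}.
$$
By (3), some outcome of $X$ is the required $x'$. ∎

### A.3 Proof of Lemma 4.3

Let $z$ minimize $f$ on $\Delta$, and put $\eta=\omega r/s\le1$. Apply Lemma 4.1 twice, independently, with $\rho=\alpha$.

For $u=z$, take $\pi_i=\min(1,rz_i)$. This gives $\hat z$ with
$$
\|\hat z\|_0\le r+N,\qquad\mathbb E\|A(\hat z-z)\|^2\le\frac{\ell}{\ell-1}\cdot\frac{\alpha^2}{r}.
$$
For $u=x'$, take $\pi_i=\min(1,\max(\eta,\ell rx'_i))$. Then $\sum_i\pi_i\le\eta s+\ell r\le(\ell+1)r$. This gives $\hat x$ with
$$
\|\hat x\|_0\le(\ell+1)r+N,\qquad\mathbb E\|A(\hat x-x')\|^2\le\frac{\ell}{\ell-1}\cdot\frac{\alpha^2}{\ell r}.
$$

In the second sample $\pi_i\ge\eta$, so $\eta\hat x\le x'$ entrywise. Thus $X=x'-\eta\hat x+\eta\hat z$ lies in $\Delta$. It has at most $r+N$ new nonzero entries. It differs from $x'$ in at most $(\ell+2)r+2N=(\ell^2+2\ell+2)N$ entries.

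Since $\mathbb EX=(1-\eta)x'+\eta z$, convexity and (3) give
$$
\mathbb E\operatorname{gap}(X)\le(1-\eta)\operatorname{gap}(x')+\frac{\ell+1}{\ell-1}\cdot\frac{\eta^2\alpha^2}{2r}.
$$
Use $\eta^2/r=\omega^2r/s^2$ and $(\ell+1)/(\ell-1)\le\Gamma_\ell$, and take an outcome whose gap is at most the mean. ∎

## B Proofs of Results in Section 5

### B.1 Proof of Theorem 5.1

We first give a lemma that is also used for exactness.

**Lemma B.1.** Let $x$ be $k$-CWS with $k\in\{2,3\}$. Let $g=\nabla f(x)$, and let $T$ be a top set.

**(i)** The entries $g_i$ with $i\in T$ and $x_i>0$ have a common value $\mu$. For all $j$ we have $g_j\ge\mu-\lambda$, with equality if $j\notin T$ and $x_j>0$.

**(ii)** If $\|x\|_0<s$, then $\operatorname{gap}(x)=0$.

**(iii)** If $\|x\|_0\ge s$, then for each $j\notin T$ there is $\eta>0$ with
$$
\eta(\mu-g_j-\Lambda_k)+\lambda x_j\le0.\tag{6}
$$

*Proof.* **(i)** Move a small mass $\eta$ from an index $i$ with $x_i>0$ to an index $j$. The change in $f$ is $\eta(g_j-g_i)+O(\eta^2)$. Bounding the new value of $\tau$ by the set $T$ in (2), stationarity gives
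$$
g_j+\lambda\,\mathbf 1_{\{j\notin T\}}\ge g_i+\lambda\,\mathbf 1_{\{i\notin T\}}.
$$
All claims in (i) follow.

**(ii)** Every index $j$ lies in a top set containing the whole support. Hence $g_j\ge\mu=\langle g,x\rangle$ for all $j$, and $x$ minimizes $f$ on $\Delta$.

**(iii)** Both moves below empty an index $i\in T$ and change only entries in $T\cup\{j\}$. Using $(T\setminus\{i\})\cup\{j\}$ in (2), they decrease $\tau$ by at least $x_j$.

For $k=2$, choose $i\in T$ with $x_i\le1/s$, and move the mass $\eta=x_i$ to $j$. Stationarity gives
$$
\eta(\mu-g_j)+\lambda x_j\le\tfrac12\eta^2D^2\le\eta\Lambda_2.
$$

For $k=3$, let $q$ attain the minimum in $\Lambda_3$. The $q+1$ smallest entries in $T$ are at most $1/(s-q)$. Two of their indices, $i$ and $i'$, satisfy $\varrho\triangleq\|a_i-a_{i'}\|\le2\varepsilon_q$. For $0\le\eta\le x_i$, the move $x_i(\mathbf e_{i'}-\mathbf e_i)+\eta(\mathbf e_j-\mathbf e_{i'})$ is feasible. Therefore
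$$
\eta(\mu-g_j)+\lambda x_j\le\tfrac12(x_i\varrho+\eta D)^2.
$$
If $\varrho>0$, take $\eta=x_i\varrho/D$. The right side is then $2\eta x_i\varrho D\le\eta\Lambda_3$. If $\varrho=0$, letting $\eta\to0$ shows that $x_j=0$ and $\mu\le g_j$, so (6) again holds. ∎

We now prove the theorem. By (ii), we may assume $\|x\|_0\ge s$. Convexity and (i) give
$$
\operatorname{gap}(x)\le\langle g,x\rangle-\min_jg_j\le\mu-\min_jg_j.
$$
This is at most $\lambda$ by (i), and at most $\Lambda_k$ by (6). ∎

### B.2 Proof of Theorem 5.2

Let $x\in\Delta$ be any $s$-sparse point. Condition (4) implies $r\le s$. Apply Lemma 4.2 and then Lemma 4.3. The resulting point $x^+$ is $s$-sparse, and
$$
\|x^+-x\|_0\le(2\ell^2+5\ell+4)N\le11\ell^3R\le k.
$$
For the chosen $\omega\in(0,1]$, it satisfies
$$
\operatorname{gap}(x^+)\le\operatorname{gap}(x)-\frac rs\Big[\omega\operatorname{gap}(x)-\frac{\Gamma_\ell(\beta^2+\omega^2\alpha^2)}{2s}\Big].\tag{7}
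$$
The penalty vanishes at both points. If $x$ is $k$-CWS, the bracket is therefore nonpositive. Take $\omega=\beta/\alpha$ if $\beta>0$, and let $\omega\to0$ if $\beta=0$. ∎

### B.3 Proof of Theorem 5.3

All lower bounds for $k\ge3$ use the following construction.

**Lemma B.2.** Let $\bar\alpha\ge\bar\beta>0$, $\gamma=\bar\alpha\bar\beta/s$ and $\delta>0$. Suppose that the families $u_1,\dots,u_s$ and $v_1,\dots,v_M$ each sum to zero, and that
$$
\Big\|\sum_id_iu_i\Big\|\ge\bar\beta\|d\|,\qquad\Big\|\sum_jd_jv_j\Big\|\ge\bar\alpha\|d\|
$$
for all $k$-sparse coefficient vectors $d$. Let $A$ have the *old* columns $(u_i,0,0)$ and the *new* columns $(0,v_j,\delta)$, and let $y=(0,0,\gamma/\delta)$. Let $x$ be uniform on the old columns and $z$ uniform on the new ones.

Then $x$ is $k$-CWS for every $\lambda\ge\gamma$, and $f(x)-f(z)=\gamma-\delta^2/2$. If $\delta^2=\gamma$, then $f(z)=0$.

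*Proof.* We have $Ax=0$ and $Az=(0,0,\delta)$, which gives the claims about $f$. The gradient at $x$ is $0$ on old indices and $-\gamma$ on new ones.

Let $x'\in\Delta$ differ from $x$ in at most $k$ entries, and let $T$ be a top set of $x'$. Then
$$
F(x')-F(x)\ge\sum_{i\text{ old}}\Big[\frac{\bar\beta^2}{2}\Big(x_i'-\frac1s\Big)^2+\lambda x_i'\mathbf 1_{\{i\notin T\}}\Big]+\sum_{j\text{ new}}\Big[\frac{\bar\alpha^2}{2}(x_j')^2-\gamma x_j'+\lambda x_j'\mathbf 1_{\{j\notin T\}}\Big].
$$
The terms are bounded as follows.

- An old index outside $T$ contributes at least $\bar\beta^2/(2s^2)$, because $\lambda\ge\gamma\ge\bar\beta^2/s$.
- A new index in $T$ contributes at least $-\gamma^2/(2\bar\alpha^2)=-\bar\beta^2/(2s^2)$.
- Every other term is nonnegative, because $\lambda\ge\gamma$.

Since $|T|=s$, the first two kinds of index are equally numerous. Hence $F(x')\ge F(x)$. ∎

For $k$-sparse $d\in\mathbb R^M$, the Cauchy–Schwarz inequality gives
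$$
\Big\|\sum_jd_j\Big(\mathbf e_j-\frac{\mathbf 1}{M}\Big)\Big\|^2=\|d\|^2-\frac{(\mathbf 1^\top d)^2}{M}\ge\Big(1-\frac kM\Big)\|d\|^2.\tag{8}
$$

To prove the theorem, take
$$
p=0,\quad R=1,\quad k=11\ell^3,\quad M=\ell k,\quad q=M+1,\quad s=9\ell^4(M+2).
$$
These values satisfy (4). Let $u_i=\beta(\mathbf e_i-\mathbf 1/s)$ and $v_j=\alpha(\mathbf e_j-\mathbf 1/M)$. By (8), Lemma B.2 applies with $(\bar\alpha,\bar\beta)=\sqrt{1-1/\ell}\,(\alpha,\beta)$.

Choose $\delta^2\le\min\{\alpha^2/M,\ 2\alpha\beta/(\ell s)\}$. All columns then have norm at most $\alpha$. One ball of radius $\beta$ covers the old columns, and $M$ further balls cover the new ones. So $A$ has a $(0,q,\alpha,\beta)$-model. Finally,
$$
\operatorname{gap}(x)\ge\gamma-\frac{\delta^2}{2}\ge\Big(1-\frac2\ell\Big)\frac{\alpha\beta}{s}.\qquad∎
$$

### B.4 Proof of Theorem 5.4

**(i)** The upper bound follows from Theorem 5.1 and $D\le2\phi_1$.

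For the lower bound, put $\alpha=\phi_2/2$ and $\delta^2=\alpha^2/(2s)$. Take $s$ zero columns in $\mathbb R^2$, the two columns $(\pm\alpha,\delta)$, and $y=(0,\delta)$. Then $\varepsilon_2\le\varepsilon_1\le\phi_2$ and $\varepsilon_3=0$, so $A\in\mathcal C$.

Let $x$ be uniform on the zero columns. Its gap is $\delta^2/2=\phi_2^2/(16s)$. Moving mass between zero columns does not change $F$. Moving mass $\eta\le1/s$ from a zero column to a nonzero column changes $F$ by at least
$$
-\frac{\alpha^2}{2}\,\eta\Big(\frac1s-\eta\Big)+\lambda\min\Big(\eta,\frac1s-\eta\Big).
$$
This is nonnegative because $\lambda\ge\alpha^2/(2s)$. Thus $x$ is 2-CWS.

**(ii)** *Upper bound.* If $k<288$, use Theorem 5.1 with $q=\lfloor s/2\rfloor$. It gives $\operatorname{gap}(x)\le16\phi_1\phi_q/s$, which suffices.

If $k\ge288$, put $R=\lfloor k/288\rfloor\ge k/576$ and $q=\lfloor s/288\rfloor\ge s/576$. The matrix has an $(R-1,q,\phi_R,\phi_q)$-model, and (4) holds with $\ell=2$. Theorem 5.2 gives $\operatorname{gap}(x)\le13.5\,\phi_R\phi_q/s$.

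*Lower bound.* In Lemma B.2, take $M=2k\le s$, $\delta^2=\gamma$, and
$$
u_i=\tfrac12\phi_{2s}\Big(\mathbf e_i-\frac{\mathbf 1}{s}\Big),\qquad v_j=\tfrac12\phi_{2k}\Big(\mathbf e_j-\frac{\mathbf 1}{M}\Big).
$$
By (8), we may use $\bar\beta=\phi_{2s}/\sqrt8$ and $\bar\alpha=\phi_{2k}/\sqrt8$. Then $\lambda\ge\gamma$, and the gap is $\gamma/2=\phi_{2k}\phi_{2s}/(16s)$.

It remains to check that $A\in\mathcal C$. All columns have norm at most $\phi_{2k}$, which handles $j\le2k$. For $j>2k$, giving each new column its own ball shows that $\varepsilon_j\le\phi_{2s}$. For $j\ge2s\ge n$, we have $\varepsilon_j=0$. ∎

### B.5 Proof of Theorem 5.5

Here $c$, $C$ and $C_0$ denote positive constants depending only on $\nu$. Every $A\in\mathcal W$ has $D\le2$, and $\mathcal W$ contains the class $\mathcal C$ with $\phi_j=j^{-\nu}$. The case $k=2$ therefore follows from Theorems 5.1 and 5.4(i).

For $k\ge3$ we first give two lemmas. Fix $A\in\mathcal W$, and put $\tilde a_i=(a_i-a_1,1)\in\mathbb R^{m+1}$. For $j\ge0$, let $V_j$ be spanned by the last coordinate axis and the direction spaces of affine subspaces attaining $w_0,w_1,w_3,\dots,w_{2^j-1}$. Put $V_{-1}=\{0\}$. These spaces are nested, and
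$$
\dim V_j\le2^{j+1},\qquad\operatorname{dist}(\tilde a_i,V_j)\le3\cdot2^{-j\nu}\qquad(j\ge-1).\tag{9}
$$

**Lemma B.3.** For $\sigma>0$ and an integer $L\ge0$, the set
$$
Z(\sigma,L)\triangleq\{\xi:\operatorname{dist}(\xi,V_j)\le\sigma2^{L-j+1-j\nu}\ \text{ for }-1\le j\le L\}
$$
is covered by at most $\exp(C_02^L)$ balls of radius $4\sigma2^{-L\nu}$.

*Proof.* For $0\le j\le L$, the component of $\xi$ in $V_j\cap V_{j-1}^\perp$ has norm at most $\sigma2^{L-j+2-(j-1)\nu}$. Approximate it to accuracy $\sigma2^{-L\nu-(L-j)}$. The ratio of these two radii is $2^{(\nu+2)(L-j+1)}$. By the volume bound for nets, at most
$$
\big(3\cdot2^{(\nu+2)(L-j+1)}\big)^{2^{j+1}}
$$
points suffice. The logarithms of these numbers sum to at most $C_02^L$. The approximation errors sum to at most $2\sigma2^{-L\nu}$, and the component in $V_L^\perp$ has norm at most $2\sigma2^{-L\nu}$. ∎

**Lemma B.4.** Let $x\in\Delta$ have exactly $s$ nonzero entries, with $\nabla f(x)$ constant on its support. Let $h\ge\max(2,C_0)$ be an integer with $G\triangleq\lfloor s/(2h)\rfloor\ge81$. Then there is $x'\in\Delta$ with
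$$
\|x'\|_0\le s-\frac h2,\qquad\|x'-x\|_0\le2h,\qquad f(x')\le f(x)+\frac{Ch\,(h\log G)^{-2\nu}}{s^2}.
$$

*Proof.* At least $s/2$ nonzero entries of $x$ are at most $2/s$. Form $h$ disjoint groups of $G$ such indices. A *selection* $S$ contains one index from each group. Let $\xi(S)$ be $\sum_{i\in S}x_i\tilde a_i$ minus its mean over all $G^h$ selections.

Put $\sigma=6\sqrt h/s$. For a uniformly random selection, independence and (9) give
$$
\mathbb E\operatorname{dist}(\xi(S),V_j)^2\le\sigma^22^{-2j\nu}.
$$
Let $L$ be the largest integer with $C_02^L\le\frac h4\log G$. Then $L\ge0$. By Markov's inequality, $\xi(S)\notin Z(\sigma,L)$ with probability at most $\sum_{j\le L}4^{-(L-j+1)}\le1/3$.

Lemma B.3 covers $Z(\sigma,L)$ by at most $G^{h/4}$ balls. One ball therefore contains $\xi(S)$ for at least
$$
\tfrac23G^{3h/4}\ge\tfrac23\,3^hG^{h/2}>2^hG^{h/2}
$$
selections. At most $2^hG^{h/2}$ selections differ from a given one in at most $h/2$ groups. Hence there are $S$ and $S'$ that differ in more than $h/2$ groups and satisfy
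$$
\|\xi(S)-\xi(S')\|\le8\sigma2^{-L\nu}\le\frac{C\sqrt h\,(h\log G)^{-\nu}}{s}.
$$

Let $\zeta=\sum_{i\in S}x_i-\sum_{i\in S'}x_i$, which is the last coordinate of $\xi(S)-\xi(S')$. After interchanging $S$ and $S'$ if necessary, $\zeta\ge0$. Choose $i'\in S'\setminus S$ and set
$$
x'=x-x_S+x_{S'}+\zeta\mathbf e_{i'}.
$$
This point lies in $\Delta$, vanishes on $S\setminus S'$, and agrees with $x$ outside $S\cup S'$. Since $D\le2$,
$$
\|A(x'-x)\|=\Big\|\sum_i(x_i'-x_i)(a_i-a_1)\Big\|\le3\|\xi(S)-\xi(S')\|.
$$
Finally, $\langle\nabla f(x),x'-x\rangle=0$, so $f(x')-f(x)=\frac12\|A(x'-x)\|^2$. ∎

*Upper bound for large $k$.* Let $k\ge k_0(\nu)$ for a sufficiently large constant $k_0(\nu)$, and let $x$ be an $s$-sparse $k$-CWS point. By Lemma B.1, either its gap is zero, or it has exactly $s$ nonzero entries and a constant gradient on them. Assume the latter.

Put $R=\lfloor k/4000\rfloor$, $\ell=2$ and $h=24R$. Then $r=8R$, $r+N=h/2$ and $G\ge\max(81,es/k)$. Lemma B.4 gives $x'$ with
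$$
\|x'\|_0\le s-r-N,\qquad f(x')\le f(x)+\frac{\Gamma_2\,r\beta^2}{2s^2},\qquad\beta\triangleq C\big(k\log(es/k)\big)^{-\nu}.
$$
Apply Lemma 4.3 to $x'$ with $p=R-1$, $\alpha=\max(R^{-\nu},\beta)\le Ck^{-\nu}$ and $\omega=\beta/\alpha$. The two stages change at most $48R+40R\le k$ entries and end at an $s$-sparse point satisfying (7). Stationarity gives $\operatorname{gap}(x)\le\Gamma_2\alpha\beta/s$, as required.

*Upper bound for $3\le k<k_0(\nu)$.* By (9), every $\tilde a_i$ lies in $Z(3,L)$ for every $L$. Lemma B.3, together with $\varepsilon_1\le1$ when $s$ is bounded, gives $\varepsilon_{\lfloor s/2\rfloor}\le C\log^{-\nu}(es)$. Now apply Theorem 5.1.

*Lower bound.* We use [22, Lemma 5.1] with rotation invariance, in the following form. Let $\Phi$ be a $K\times s$ matrix with independent $\mathcal N(0,1/K)$ entries. On any fixed $k$-dimensional subspace,
$$
\tfrac12\|v\|\le\|\Phi v\|\le\tfrac32\|v\|\quad\text{for all }v,
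$$
except with probability at most $2\cdot24^ke^{-cK}$, where $c$ is absolute.

By a union bound, for some $K\le Ck\log(es/k)$ one matrix $\Phi$ has this property on all $\binom sk$ subspaces spanned by $k$ of the vectors $\mathbf e_i-\mathbf 1/s$. In Lemma B.2, take $M=2k$, $\delta^2=\gamma$, and
$$
u_i=\tfrac12(2k+K)^{-\nu}\,\Phi\Big(\mathbf e_i-\frac{\mathbf 1}{s}\Big),\qquad v_j=\tfrac12(2k)^{-\nu}\Big(\mathbf e_j-\frac{\mathbf 1}{M}\Big).
$$
By (8), we may use $\bar\beta=(2k+K)^{-\nu}/\sqrt{32}$ and $\bar\alpha=(2k)^{-\nu}/\sqrt8$. The gap $\bar\alpha\bar\beta/(2s)$ is at least a constant multiple of the claimed rate.

It remains to check that $A\in\mathcal W$.

- For $j\le2k$, all columns have norm at most $(2k)^{-\nu}\le j^{-\nu}$.
- For $2k<j\le2k+K$, the span of the new columns gives $w_{j-1}\le(2k+K)^{-\nu}\le j^{-\nu}$.
- For $j>2k+K$, we have $w_{j-1}=0$, because $\operatorname{rank}A\le2k+K$. ∎

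## C Proof of Theorem 6.1

Put $E_t=s\operatorname{gap}(x^t)/(\Gamma_\ell\alpha^2)$ and $b=\beta/\alpha\le1$. The sequence $E_t$ is nonincreasing, and the goal is $E_t\le2b$. Inequality (7) holds for every $s$-sparse point, so
$$
E_{t+1}\le E_t-\frac rs\Big(\omega E_t-\frac{b^2+\omega^2}{2}\Big)\qquad\text{for all }\omega\in(0,1].
$$
While $E_t>2b$, the choice $\omega=\min(1,E_t)$ gives
$$
E_{t+1}\le E_t-\frac{r}{4s}E_t\min(1,E_t).
$$
Thus $E_t\le\max(1,2b)$ after at most $\lceil(4s/r)\log\max(1,E_0)\rceil$ steps. After that, $1/E_t$ increases by at least $r/(4s)$ per step until $E_t\le2b$. This takes at most $\lceil(4s/r)/(2b)\rceil$ further steps. Substituting $r=2\ell^2R$ completes the proof. ∎

## D Proof of Theorem 7.1

**(i)** If $\|x\|_0>s$, some $j$ outside a top set has $x_j>0$. Lemma B.1(i) gives $\mu-g_j=\lambda\ge\Lambda_k$. Then (6) gives $\lambda x_j\le0$, a contradiction.

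**(ii)** Here $D^2/(2s)=1/s$. By (2),
$$
F(x)=\min_j\big(\tfrac12\|x\|^2+\lambda x_j\big).
$$
For $\lambda<1/s$, the $j$-th function has a unique minimizer on $\Delta$. Its $j$-th entry is $(1-s\lambda)/(s+1)>0$, and its other entries are larger by $\lambda$. Every global minimizer of $F$ is one of these points, so it has $s+1$ nonzero entries. Global minimizers are $k$-CWS for every $k$.

**(iii)** Take $x\in\Delta$ with positive entries and a unique smallest entry $x_j$. Put $y=x+\lambda\mathbf e_j$. For $x'\in\Delta$ near $x$ we have $\tau(x')=x'_j$, and therefore
$$
F(x')-F(x)=\tfrac12\|x'-x\|^2.
$$
Thus $x$ is a strict local minimizer. ∎
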